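# Sharp Limits of the Bridge Formula for MTP₂ Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Ying and Palomar showed that the penalized MTP₂ precision matrix estimator has a closed form on every bridge of the thresholded sample covariance graph. We determine how far this formula extends to an edge that merely lies on no cycle shorter than $g$. For $p$ variables, maximum degree $\Delta$ and thresholded correlations at most $\rho$, we find its worst-case error, up to constants in the prefactor and in the exponent. The error is $\exp(-\Theta(g))$ when $(\Delta-1)\rho<1$, of order $g^{-2}\exp(-\Theta((g^4/p)^{1/3}))$ when $(\Delta-1)\rho=1$, and of order $\exp(-\Theta(g^2/p))$ when $(\Delta-1)\rho>1$. One expression covers the three regimes and the transitions between them. In particular, above the threshold, an edge of constant strength can vanish from the estimated graph although every cycle through it has length $\Omega(\sqrt p)$, and $\sqrt p$ is optimal. The lower bounds apply to every method that computes an entry from a neighborhood of its edge.

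## 1 Introduction

A Gaussian distribution is multivariate totally positive of order two (MTP₂) when its precision matrix is an $M$-matrix. Estimating such a matrix is a convex problem [2, 3], but a costly one in high dimension. Wang, Ying and Palomar [1] showed that the problem splits along the bridges of the thresholded graph. The entry on a bridge is an explicit function of the data at its two endpoints, and the bridge always survives in the estimated graph.

A single remote edge can turn a bridge into part of a long cycle. One would hope that this hardly matters, since the formula could then be used on many more edges. Indeed, the warm start proposed in [1] uses it on all edges between clusters. This paper determines when that hope is justified. It makes three contributions.

- We construct bounded-degree instances in which cycles of polynomial length invalidate the formula. The same instances defeat every local method, including exact solution of overlapping sub-problems.
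- We prove matching upper bounds on all bounded-degree graphs, with no assumption on girth or condition number. The bounds are uniform across the threshold $(\Delta-1)\rho=1$.
- We identify the critical exponents. At the threshold, correlations in every model decay at least as fast as the inverse square of the distance. This rate is attained up to distance of order $p^{1/4}$, and no further.

### 1.1 Notation and Organization

Graphs are simple and undirected. We write $\mathbf A_U$ for the principal submatrix of $\mathbf A$ on a set $U$, and $a_\pm=\max\{\pm a,0\}$. The following terms are used throughout.

- **Support graph.** The graph whose edges are the nonzero off-diagonal positions of a symmetric matrix.
- **Path and walk.** A path repeats no node. A walk may repeat nodes. It is non-backtracking if it never immediately reverses a step.
- **Lift.** A lift of order $n$ replaces each node by $n$ copies, and each edge by a perfect matching between the copies of its endpoints.
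- **Constants.** We fix $\Delta\ge3$ and $0<\rho_0<1/(\Delta-1)$. Positive constants $c,C$ depend only on $\Delta,\rho_0$ and may change from line to line.

Section 2 states the problem and reviews earlier work. Section 3 gives the main results, Section 4 describes the examples, and Section 5 concludes. The theorems are proved in the appendix.

## 2 Problem Formulation and Related Works

### 2.1 Problem Formulation

Let $\mathcal M^p$ be the set of positive definite $p\times p$ matrices with non-positive off-diagonal entries. Their inverses are entrywise non-negative. Given a sample covariance matrix $\mathbf S$ and symmetric penalties $\Lambda_{ij}\ge0$, consider

$$
\boldsymbol\Theta^\star=\arg\min_{\boldsymbol\Theta\in\mathcal M^p}\ -\log\det\boldsymbol\Theta+\langle\boldsymbol\Theta,\mathbf S\rangle+\sum_{i\ne j}\Lambda_{ij}|\Theta_{ij}|. \tag{1}
$$

**Assumption 2.1.** We have $S_{ii}=1$ for all $i$, and $S_{ij}<1$ for $i\neq j$.

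The first condition is a normalization. The second guarantees a unique minimizer [2]. Put $T_{ij}=(S_{ij}-\Lambda_{ij})_+$ for $i\ne j$, and $T_{ii}=0$. The support graphs of $\mathbf T$ and $\boldsymbol\Theta^\star$ are the *thresholded graph* and the *optimal graph*.

By the KKT conditions, $\boldsymbol\Theta\in\mathcal M^p$ with inverse $\mathbf R$ is optimal exactly when

$$
R_{ii}=1,\qquad R_{ij}\ge S_{ij}-\Lambda_{ij}\ \ (i\ne j),\ \text{ with equality if }\Theta_{ij}\ne0. \tag{2}
$$

Hence $R_{ij}\ge T_{ij}$ for all pairs, and $R_{ij}=T_{ij}>0$ on the optimal graph.

**Assumption 2.2.** The thresholded graph has maximum degree at most $\Delta$, and $T_{ij}\le\rho$ for all $i,j$, where $\rho\in[\rho_0,1-\rho_0]$.

### 2.2 Related Works

Closed forms for acyclic thresholded graphs were given in [4, 5]. The main theorem of [1] implies that every bridge $(i,j)$ satisfies

$$
\Theta^\star_{ij}=-\frac{T_{ij}}{1-T_{ij}^2}. \tag{3}
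$$

Earlier approximation results are stated in terms of the girth of the whole graph. Fattahi and Sojoudi [5] give conditions under which the closed form for the graphical lasso has error exponentially small in the girth. Johnson, Chernyak and Chertkov [7] prove a bound of this type for Gaussian belief propagation.

The closest work is by Csikvári and Szegedy [6, Theorem 1.4], who found the threshold $1/(\Delta-1)$. They study the maximum-determinant completion with the same correlation $\rho$ on all edges. Below the threshold, on a graph of girth $g$, its log-determinant per edge is within

$$
\frac{2((\Delta-1)\rho)^g}{1-(\Delta-1)\rho}
$$

of the value on a tree. Above the threshold, on $\Delta$-regular graphs, it stays away from that value. The first statement gives no bound at the threshold. The second reaches only $g=O(\log p)$, the largest possible girth of such a graph.

This paper goes further in two respects. It treats a single edge in an otherwise arbitrary graph. It also gives two-sided bounds for all $3\le g\le p$, including at and near the threshold.

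Several classical ideas enter the proofs. We compare a graph with its universal cover, as in [7]. We use a Gaussian form of Fisher's path bound [12], a cutoff in the style of Mermin and Wagner [13], and a discrete form of finite propagation speed [14]. The examples adapt the extremal switching idea of Erdős and Sachs [15]. The critical case resembles the birthday problem for non-backtracking walks [8, 9], although we use no result from those papers.

## 3 Proposed Bounds

Section 3.1 defines the quantity of interest, Section 3.2 determines it, and Section 3.3 draws the consequences for the results of [1].

### 3.1 Bridge and $g$-Bridge

Call an edge a *$g$-bridge* if it lies on no cycle of length less than $g$. This is essentially Granovetter's notion of a local bridge [10]. A bridge is a $g$-bridge for every $g$. Define

$$
\operatorname{Err}(p,g,\rho)=\sup\left|\Theta^\star_{ij}+\frac{T_{ij}}{1-T_{ij}^2}\right|.
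$$

The supremum runs over instances with at most $p$ variables that satisfy Assumptions 2.1 and 2.2, and over $g$-bridges $(i,j)$ of their thresholded graphs.

Put $\eta=(\Delta-1)\rho-1$. For $1\le r\le p$ and $a>0$, let

$$
\xi(r)=\min\Big\{\eta_-^{-1/2},\ \Big(\frac pr\Big)^{1/3}+\eta_+\frac pr\Big\},\qquad
\Phi_a(r)=\Big(\frac1{r^2}+\eta_+\Big)\exp\Big(-\frac{a\,r}{\xi(r)}\Big).
$$

Here $0^{-1/2}=\infty$. Note that $\xi(r)\ge1$.

### 3.2 Main Results

**Theorem 3.1.** *For all integers $3\le g\le p$ and all $\rho\in[\rho_0,1-\rho_0]$,*

$$
c\,\Phi_C(g)\le \operatorname{Err}(p,g,\rho)\le C\,\Phi_c(g).
$$

*The lower bound is witnessed by a $g$-bridge with $T_{ij}\ge c\,\Phi_C(g)$ and $\Theta^\star_{ij}=0$.*

**Comments:** For fixed $\rho$, the theorem gives three regimes.

| Regime | Order of the worst-case error | Exponential decay begins at |
|---|---|---|
| $(\Delta-1)\rho<1$ | $\exp(-\Theta(g))$ | $g\asymp1$ |
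| $(\Delta-1)\rho=1$ | $g^{-2}\exp(-\Theta((g^4/p)^{1/3}))$ | $g\asymp p^{1/4}$ |
| $(\Delta-1)\rho>1$ | $\exp(-\Theta(g^2/p))$ | $g\asymp p^{1/2}$ |

The first row is expected from [5, 6]. The other two rows, and the uniformity in $\rho$, are the new content.

The upper bound follows from a theorem on correlation decay. Call a positive definite $M$-matrix *admissible* if its support graph has maximum degree at most $\Delta$, its inverse $\mathbf R$ has unit diagonal, and $R_{xy}\le\rho$ on every edge. By (2), $\boldsymbol\Theta^\star$ is admissible.

**Theorem 3.2.** *Let $1\le r\le p$ be an integer. In an admissible model with at most $p$ nodes, any two nodes $x,y$ at distance at least $r$ satisfy $R_{xy}\le C\,\Phi_c(r)$.*

At the threshold this gives $R_{xy}\le C/r^2$ on every graph, the decay rate of the free field in four dimensions.

**The role of MTP₂ constraints:** On an edge of an admissible model, $|\Theta_{xy}|$ falls short of $R_{xy}/(1-R_{xy}^2)$ by some $\delta_{xy}\ge0$. When $\eta\le0$, row $x$ of $\boldsymbol\Theta$ sums to at least $c\sum_y\delta_{xy}$. Thus $\boldsymbol\Theta$ generates a random walk that is killed wherever the bridge formula fails. Long-range correlation makes the walk close cycles, and cycles produce killing. Balancing these two effects gives the exponent $2$.

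### 3.3 Connection to Existing Research

It is shown in [1] that every bridge survives in the optimal graph. Theorem 3.1 immediately gives the extension to $g$-bridges, together with its limit.

**Corollary 3.3.** *Under Assumptions 2.1 and 2.2, every $g$-bridge with $T_{ij}>C\Phi_c(g)$ belongs to the optimal graph. In some instances, a $g$-bridge with $T_{ij}\ge c\Phi_C(g)$ does not.*

One might try to improve (3) by solving a sub-problem around the edge. A *rule of radius $r$* is any function that estimates $\Theta^\star_{ij}$ from the restriction of $\mathbf T$ to the nodes within distance $r$ of $\{i,j\}$. Its running time is unrestricted.

**Corollary 3.4.** *Let $g=2r+3\le p$. Every rule of radius $r$ has worst-case error at least $\frac12\operatorname{Err}(p,g,\rho)$, even on $g$-bridges.*

*Proof.* Take an instance with a $g$-bridge $(i,j)$. A path from $i$ to $j$ inside the radius-$r$ neighborhood that avoids this edge would yield a cycle through it of length at most $2r+2$. So the edge is a bridge of its neighborhood.

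Now set the penalty to $1$ on every pair not contained in the neighborhood. The rule sees the same input, but the correct answer becomes (3). On one of the two instances, it errs by at least half the difference. ∎

Thus, for fixed $\rho>1/(\Delta-1)$ and small $\varepsilon$, entrywise accuracy $\varepsilon$ requires radius $\Omega(\min\{p,\sqrt{p\log(1/\varepsilon)}\})$. At the threshold, with $p$ unrestricted, it requires radius $\Omega(\varepsilon^{-1/2})$.

## 4 Extremal Examples

The examples must carry correlation over a long distance while keeping every edge correlation near $1/(\Delta-1)$. We use a thick ring.

For integers $2\le k\le g$, start with the Cartesian product of a cycle of length $2g+2$ and the complete graph $K_{\Delta-1}$. This graph is $\Delta$-regular. Among its lifts of order $k^3$, choose a graph $H$ that minimizes

$$
Z(H)=\sum_{\text{cycles }\gamma\text{ of }H}\tau^{|\gamma|},\qquad \tau=\frac{1-k^{-2}}{\Delta-1}. \tag{4}
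$$

It has at most $3\Delta gk^3$ nodes. Consider the precision matrix $\mathbf L+\mu\mathbf I$, where $\mathbf L$ is the Laplacian of $H$.

**Theorem 4.1.** *There are constants $k_0\in\mathbb N$ and $C_*\ge\Delta$ such that the following hold for $k_0\le k\le g$.*

*(i) For some $\mu>0$, all edge correlations are at most $(1-k^{-2})/(\Delta-1)$, and two nodes at distance at least $g+1$ have correlation at least $ck^{-2}\exp(-Cg/k)$.*

*(ii) Let $k\le s\le\min\{g,k^3\}$ and $\mu=s^{-2}$. All edge correlations are at most $(1+C_*s/k^3)/(\Delta-1)$, and two nodes at distance at least $g+1$ have correlation at least $c(s/k^3)\exp(-Cg/s)$.*

To obtain an instance of (1), we delete the two distant nodes and join a neighbor of one to a neighbor of the other. The ring already explains the correlation on this new edge, so the estimator discards it.

## 5 Conclusions and Discussions

The accuracy of the bridge formula on a $g$-bridge is governed by $\Phi(g)$, and no method of radius below about $g/2$ improves on it by more than a factor of two in the worst case. Above the threshold, even cycles of length of order $\sqrt p$ cannot be ignored.

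The constants in the two exponents of Theorem 3.1 are not matched. The examples use entry-dependent penalties, as the formulation and experiments of [1] do. We do not claim the lower bound for a single common penalty. It also remains open whether local sub-problems achieve the same accuracy on edges that lie on short cycles.

# Appendix

Appendix A proves Theorem 3.2, and Appendix B proves Theorem 4.1. Appendix C combines them to prove Theorem 3.1.

## A Proof of Theorem 3.2

### A.1 Definitions and Important Properties

Let $\boldsymbol\Theta$ be a positive definite $M$-matrix whose inverse $\mathbf R$ has unit diagonal. Write $w_{xy}=-\Theta_{xy}$ for $x\ne y$. For $u\neq v$, let $\mathbf R^\circ$ be the inverse of the submatrix of $\boldsymbol\Theta$ obtained by deleting $u$ and $v$. Put

$$
\delta_{uv}=\sum_{x,y\notin\{u,v\}}w_{ux}R^\circ_{xy}w_{yv}\ge0. \tag{5}
$$

The first lemma collects standard facts. Versions of part (a) appear in [3, 6].

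**Lemma A.1.**

*(a) We have $R_{uv}/(1-R_{uv}^2)=w_{uv}+\delta_{uv}$.*

*(b) Passing to a principal submatrix of $\boldsymbol\Theta$ increases no covariance and no correlation.*

*(c) We have $(1-R_{uv}^2)\delta_{uv}\le\sum_\gamma\prod_{e\in\gamma}R_e$, summed over paths from $u$ to $v$ in the support graph with at least two edges.*

*Proof.* Part (a) is the off-diagonal entry of the Schur complement formula for $(\mathbf R_{\{u,v\}})^{-1}$.

For (b), the Neumann series writes the inverse of an $M$-matrix as a sum of non-negative walk weights. Deleting nodes removes terms, so covariances do not increase. Let $U$ consist of all nodes except $y$. Then $R_{xy}/R_{yy}=\sum_z[(\boldsymbol\Theta_U)^{-1}]_{xz}w_{zy}$, so this ratio does not increase either. The squared correlation is the product of two such ratios.

For (c), the path expansion of [11] states that

$$
R_{uv}=\sum_{\text{paths }\gamma:\,u\to v}\Big(\prod_{e\in\gamma}w_e\Big)\frac{\det\boldsymbol\Theta_{\gamma^c}}{\det\boldsymbol\Theta},
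$$

where $\gamma^c$ is the set of nodes outside $\gamma$. By Jacobi's identity, the ratio of determinants equals $\det\mathbf R_\gamma$. This is a product of successive conditional variances. Conditioning each node only on its predecessor gives $\det\mathbf R_\gamma\le\prod_{e\in\gamma}(1-R_e^2)$. By (a), $w_e(1-R_e^2)\le R_e$. Finally, the one-edge path contributes $w_{uv}(1-R_{uv}^2)$, so the other paths contribute $(1-R_{uv}^2)\delta_{uv}$. ∎

**Non-backtracking walks.** Take a graph of maximum degree at most $\Delta$, with unweighted Laplacian $\mathbf L$. Let $\mathbf B_n$ count its non-backtracking walks of length $n$. For $0<t<1/(\Delta-1)$, the generating function identity of [16] reads

$$
\Big[t\mathbf L+\operatorname{diag}\big((1-t)(1-(\deg x-1)t)\big)\Big]\sum_{n\ge0}t^n\mathbf B_n=(1-t^2)\mathbf I. \tag{6}
$$

**A polynomial filter.** Given $1\le D\le C$, define

$$
F_n(D\sin^2\varphi)=\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^4.
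$$

This is a polynomial of degree $2n-2$ with $F_n(0)=1$. It satisfies

$$
0\le F_n(\theta)\le \frac{C}{(1+n^2\theta)^{2}}\ \text{ on }[0,D],\qquad F_n(\theta)\ge(2/\pi)^4\ \text{ on }[0,n^{-2}]. \tag{7}
$$

**Row sums.** For the rest of Appendix A, let $\boldsymbol\Theta$ be admissible. Lemma A.1(a) gives $w_{xy}\le\bar w:=\rho/(1-\rho^2)$. The identity $\boldsymbol\Theta\mathbf R=\mathbf I$ gives $\Theta_{xx}=1+\sum_{y\sim x}w_{xy}R_{xy}$. Set

$$
\eta'=\frac{\eta}{1+\rho},\qquad\boldsymbol\kappa=(\boldsymbol\Theta+\eta'\mathbf I)\mathbf 1,\qquad d_x=\Delta\bar w-\sum_{y\sim x}w_{xy}.
$$

Pad the neighbors of $x$ to a list of length $\Delta$, using dummy entries with $R_{xy}=w_{xy}=\delta_{xy}=0$. Since $1+\eta'=\Delta\rho/(1+\rho)$, summing over this list gives

$$
\kappa_x=\sum_y\Big[\frac{\rho}{1+\rho}-\frac{R_{xy}}{1+R_{xy}}+(1-R_{xy})\delta_{xy}\Big],\qquad
d_x=\sum_y\Big[\frac{\rho}{1-\rho^2}-\frac{R_{xy}}{1-R_{xy}^2}+\delta_{xy}\Big].
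$$

Comparing term by term, we obtain

$$
c\,d_x\le\kappa_x\le d_x,\qquad \sum_{y\sim x}\delta_{xy}\le d_x,\qquad
\boldsymbol\Theta+\eta'\mathbf I=\mathbf L_w+\operatorname{diag}(\boldsymbol\kappa)\succeq\mathbf 0, \tag{8}
$$

where $\mathbf L_w$ is the Laplacian with weights $w$.

The absolute row sums of $\boldsymbol\Theta$ are at most $D:=1+\Delta\rho/(1-\rho)$. Hence $\mathbf P=\mathbf I-\boldsymbol\Theta/D$ is entrywise non-negative and positive semidefinite. Define

$$
\mathbf K_n=\mathbf R\mathbf P^n=\mathbf R-\frac1D\sum_{t=0}^{n-1}\mathbf P^t. \tag{9}
$$

These matrices are positive semidefinite and decrease with $n$. The next lemma is the source of the critical exponent.

**Lemma A.2.** *For every node $x$ and every $n\ge1$, we have $K_n(x,x)\le C(n^{-1}+\eta_+)$.*

*Proof.* Since $K_n(x,x)\le1$, we may assume $\eta\le\eta_0$ for a small constant $0<\eta_0\le1/5$. Then $(\Delta-1)\rho^2\le3/4$, so the non-negative vector

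$$
\boldsymbol\ell=\sum_{j\ge0}\rho^{2j}\mathbf B_j\mathbf d
$$

satisfies $\|\boldsymbol\ell\|_\infty\le C$.

*Step 1: comparison with a tree.* Lift $\boldsymbol\Theta$ and $\mathbf P$ to the universal cover of the component of $x$, rooted at a copy $o$ of $x$. Denote lifted objects by tildes. On this tree, the weighted adjacency operator $\widetilde{\mathbf W}$ has norm at most $2\sqrt{\Delta-1}\,\bar w$. By (8),

$$
\widetilde{\boldsymbol\Theta}+\eta'\mathbf I\succeq c\big(\widetilde{\mathbf L}_w+\operatorname{diag}(\tilde{\mathbf d})\big)=c(\Delta\bar w\mathbf I-\widetilde{\mathbf W})\succeq c\bar w(\Delta-2\sqrt{\Delta-1})\mathbf I.
$$

For small enough $\eta_0$, it follows that $c\mathbf I\preceq\widetilde{\boldsymbol\Theta}\preceq D\mathbf I$. Closed walks at $o$ project injectively to closed walks at $x$, so $(\widetilde{\mathbf P}^t)_{oo}\le(\mathbf P^t)_{xx}$. Thus (9) gives

$$
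K_n(x,x)\le1-(\widetilde{\boldsymbol\Theta}^{-1})_{oo}+C\exp(-cn).
$$

Let $\phi_a$ be the product of the edge correlations along the path from $o$ to $a$. This vector is square summable because $(\Delta-1)\rho^2<1$. Summing over tree edges from a parent $a$ to a child $b$,

$$
\begin{aligned}
\langle\boldsymbol\phi,\widetilde{\boldsymbol\Theta}\boldsymbol\phi\rangle
&=1+\sum_{(a,b)}\big[\phi_b^2+w_{ab}(R_{ab}\phi_a^2+R_{ab}\phi_b^2-2\phi_a\phi_b)\big]\\
&=1+\sum_{(a,b)}\phi_a^2R_{ab}(1-R_{ab}^2)\delta_{ab}\ \le\ 1+\ell_x .
\end{aligned}
$$

Since $(\widetilde{\boldsymbol\Theta}^{-1})_{oo}\ge2\phi_o-\langle\boldsymbol\phi,\widetilde{\boldsymbol\Theta}\boldsymbol\phi\rangle$ and $\phi_o=1$, we conclude that

$$
K_n(x,x)\le\ell_x+C\exp(-cn). \tag{10}
$$

*Step 2: a bounded supersolution.* Identity (6) with $t=\rho^2$ gives $c\boldsymbol\ell\le\mathbf d-\rho^2\mathbf L\boldsymbol\ell$ entrywise. Moreover,

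$$
\big[\bar w\mathbf L\boldsymbol\ell-(\boldsymbol\Theta+\eta'\mathbf I)\boldsymbol\ell\big]_x=\sum_{y\sim x}(\bar w-w_{xy})(\ell_x-\ell_y)-\kappa_x\ell_x,
$$

which has absolute value at most $Cd_x$. Using $\mathbf d\le C\boldsymbol\kappa$, we get

$$
\boldsymbol\ell\le(\boldsymbol\Theta+\eta'\mathbf I)\mathbf b,\qquad \mathbf b=\beta_1\mathbf 1-\beta_2\boldsymbol\ell,
$$

for some $0<\beta_1,\beta_2\le C$. Since $\boldsymbol\kappa\ge\mathbf 0$, we may enlarge $\beta_1$ so that $\mathbf 0\le\mathbf b\le C\mathbf 1$.

Suppose that $n\eta_+\le1$. Since $\mathbf P\mathbf 1\le(1+\eta_+)\mathbf 1$, the row sums of $\mathbf P^t$ are at most $3$ for $t\le n$. Telescoping gives

$$
\sum_{t<n}\mathbf P^t\boldsymbol\ell\le D(\mathbf b-\mathbf P^n\mathbf b)+\eta_+\sum_{t<n}\mathbf P^t\mathbf b\le C\mathbf 1 .
$$

Together with (10), this shows that every node $u$ satisfies

$$
\sum_{t<n}\sum_x(\mathbf P^t)_{ux}K_n(x,x)\le C. \tag{11}
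$$

*Step 3: doubling.* For $t<n$, Cauchy–Schwarz and $\mathbf K_n\succeq\mathbf 0$ give

$$
K_{2n}(u,u)^2\le K_{n+t}(u,u)^2=\Big(\sum_x(\mathbf P^t)_{ux}K_n(x,u)\Big)^2\le3K_n(u,u)\sum_x(\mathbf P^t)_{ux}K_n(x,x).
$$

Summing over $t$ and using (11) yields $nK_{2n}(u,u)^2\le CK_n(u,u)$.

The numbers $a_j=2^jK_{2^j}(u,u)$ therefore satisfy $a_0\le1$ and $a_{j+1}^2\le Ca_j$ as long as $2^j\eta_+\le1$. By induction they are bounded in that range. For general $n$, use monotonicity and the largest $j$ with $2^j\le\min\{n,1/\eta_+\}$. ∎

**Lemma A.3.** *If $U$ contains all nodes at distance less than $n\ge 1$ from $x$, then*

$$1-[(\boldsymbol\Theta_U)^{-1}]_{xx}\le C(n^{-2}+\eta_+).$$

*Proof.* Define a probability measure $\pi$ on $[0,D]$ by $\int f\,d\pi=[\mathbf Rf(\boldsymbol\Theta)]_{xx}$. Then $\pi([0,s])\le C(s+\eta_+)$. For $s\le1/2$ this follows from Lemma A.2 at time $\lceil1/s\rceil$, and for larger $s$ it is trivial.

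The polynomial $q(\theta)=(1-F_n(\theta))/\theta$ has degree less than $2n-2$ and is at most $1/\theta$ on $(0,D]$. Closed walks at $x$ of length less than $2n-2$ stay in $U$. Hence

$$q(\boldsymbol\Theta)_{xx}=q(\boldsymbol\Theta_U)_{xx}\le[(\boldsymbol\Theta_U)^{-1}]_{xx}.$$

By (7),

$$
1-[(\boldsymbol\Theta_U)^{-1}]_{xx}\le\int F_n\,d\pi\le C\sum_{j\ge0}4^{-j}\pi([0,2^j/n^2])\le C(n^{-2}+\eta_+).\qquad∎
$$

**Lemma A.4.** *Measure distances from a fixed node, and let $j\ge0$ and $h\ge1$ be integers. Let $W$ be the set of nodes at distance in $[j,j+h]$. Suppose $\mathbf a$ is supported at distance at most $j$, and $\mathbf b$ at distance at least $j+h$. Then*

$$
(\mathbf a^\top\mathbf R\mathbf b)^2\le\frac C{h^2}\min\big\{\eta_-^{-1},\ |W|^{1/2}+\eta_+|W|\big\}\,(\mathbf a^\top\mathbf R\mathbf a)(\mathbf b^\top\mathbf R\mathbf b).
$$

*Proof.* Let $\chi$ equal $1$ up to distance $j$, equal $0$ from distance $j+h$ on, and be linear in between. Put $\mathbf f=\mathbf R\mathbf a$, $\mathbf f'=\mathbf R\mathbf b$ and $\boldsymbol\omega=\mathbf R\mathbf 1>\mathbf 0$. Write $f_x=\omega_x\alpha_x$ and $f'_x=\omega_x\beta_x$. Then

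$$
\begin{aligned}
\mathbf a^\top\mathbf R\mathbf b&=\mathbf f^\top\boldsymbol\Theta(\chi\mathbf f')-\mathbf f'^\top\boldsymbol\Theta(\chi\mathbf f)\\
&=\sum_{\text{edges }xy}w_{xy}\omega_x\omega_y(\chi_x-\chi_y)\big[(\alpha_x-\alpha_y)\beta_x-(\beta_x-\beta_y)\alpha_x\big].
\end{aligned}
$$

Only edges inside $W$ contribute, and $|\chi_x-\chi_y|\le1/h$ on them. Since $\boldsymbol\Theta\boldsymbol\omega\ge\mathbf 0$,

$$
\sum_{\text{edges }xy}w_{xy}\omega_x\omega_y(\alpha_x-\alpha_y)^2=\mathbf f^\top\boldsymbol\Theta\mathbf f-\sum_x\omega_x(\boldsymbol\Theta\boldsymbol\omega)_x\alpha_x^2\le\mathbf a^\top\mathbf R\mathbf a.
$$

For the same reason $\sum_{y\sim x}w_{xy}\omega_y\le D\omega_x$, so

$$
\sum_{x\in W}\sum_{y\sim x}w_{xy}\omega_x\omega_y\beta_x^2\le D\sum_{x\in W}(f'_x)^2\le D\|\mathbf R_W\|\,\mathbf b^\top\mathbf R\mathbf b.
$$

Both bounds also hold with the roles of $\mathbf a$ and $\mathbf b$ exchanged. Cauchy–Schwarz now gives the claim with $\|\mathbf R_W\|$ in place of the minimum.

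If $\eta<0$, then (8) gives $\|\mathbf R\|\le2/\eta_-$. In all cases, (9) and Lemma A.2 give

$$
\|\mathbf R_W\|\le n+\sum_{x\in W}K_n(x,x)\le n+C|W|(n^{-1}+\eta_+).
$$

Take $n=\lceil|W|^{1/2}\rceil$. ∎

### A.2 Proof of Theorem 3.2

We may assume that the graph is connected and $r\ge3$. Let $\mathbf X\sim N(\mathbf 0,\mathbf R)$ and $n=\lfloor r/3\rfloor$. Let $\Gamma_j$ be the set of nodes at distance $j$ from $x$. The vectors $\mathbf X_{\Gamma_j}$ form a Markov chain. Define

$$
Y=\mathbb E[X_x\mid \mathbf X_{\Gamma_j},\,j\ge n],\qquad Y'=\mathbb E[X_y\mid \mathbf X_{\Gamma_j},\,j\le2n].
$$

These are linear functions of $\mathbf X_{\Gamma_n}$ and $\mathbf X_{\Gamma_{2n}}$ respectively, and $R_{xy}=\mathbb E[YY']$. By Lemma A.3, both have variance at most $C(r^{-2}+\eta_+)$.

Let $h=\lceil C_0\xi(r)\rceil$, where $C_0$ is a large constant. Between $\Gamma_n$ and $\Gamma_{2n}$, place $J=\lfloor n/h\rfloor$ consecutive shells of thickness $h$. Each node lies in at most two shells. So, if $J\ge1$, at least half of them satisfy $|W|\le4p/J\le48hp/r$. For these shells, the factor in Lemma A.4 is at most

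$$
C\min\Big\{\frac1{\eta_-h^2},\ \frac{(p/r)^{1/2}}{h^{3/2}}+\frac{\eta_+p/r}{h}\Big\}\le\frac14,
$$

provided $C_0$ is large enough.

Conditional expectation across such a shell therefore multiplies the $L^2$ norm of a linear function by at most $1/2$. Across any other layers it does not increase the norm. By the Markov property,

$$R_{xy}\le C(r^{-2}+\eta_+)2^{-J/2}.$$

Since $J\ge cr/\xi(r)-1$, the theorem follows. ∎

## B Proof of Theorem 4.1

### B.1 Definitions and Important Properties

Throughout this section, $k_0$ is sufficiently large. Put

$$\mathbf R(\mu)=(\mathbf L+\mu\mathbf I)^{-1},\qquad \rho_c=\frac1{\Delta-1},\qquad v_*=\frac{\rho_c}{1-\rho_c^2}=\frac1{\Delta(1-\rho_c)}.$$

Every $\mu>0$ equals $\mu_t:=(1-t)(1-(\Delta-1)t)/t$ for one $t\in(0,\rho_c)$, and then $\rho_c-t\le C\mu$. By (6),

$$
\mathbf R(\mu_t)=\frac t{1-t^2}\sum_{n\ge0}t^n\mathbf B_n. \tag{12}
$$

Keeping only the term $n=0$ or $n=1$ gives

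$$
R_{xx}(\mu)\ge v_*-C\mu,\qquad R_{xy}(\mu)\ge\rho_cv_*-C\mu\quad\text{for }x\sim y. \tag{13}
$$

A *layer* of $H$ is the set of $(\Delta-1)k^3$ nodes lying over one node of the cycle. On functions that are constant on layers, $\mathbf L$ acts as the Laplacian of the cycle. Let $a>0$ solve $2\cosh a-2=\mu$. For $x$ in layer $0$, it follows that

$$
\sum_{y\in\text{layer }j}R_{xy}(\mu)=\frac1{2\sinh a}\sum_{n\in\mathbb Z}\exp\big(-a|j+n(2g+2)|\big).
$$

For $g^{-2}\le\mu\le1$ we have $c\sqrt\mu\le a\le\sqrt\mu$. Hence, for every node $x$ and every layer,

$$
c\mu^{-1/2}\exp(-2g\sqrt\mu)\le\sum_{y\in\text{layer}}R_{xy}(\mu)\le C\mu^{-1/2}. \tag{14}
$$

**Lemma B.1.** *For every edge $e$ of $H$, the cycles through $e$ have total weight $Z_e\le Ck^{-2}$ in (4).*

*Proof.* For $x\ne y$, let $M(x,y)=\sum_\gamma\tau^{|\gamma|}$, summed over paths from $x$ to $y$ in $H$. A non-backtracking random walk from $x$ begins with a given path of length $n$ with probability $1/(\Delta(\Delta-1)^{n-1})$. For distinct paths to $y$ these events are disjoint. Hence $M(x,y)\le3/2$ and $Z_e\le3\tau/2\le1$.

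Also $k^{-2}\le\mu_\tau\le Ck^{-2}$. By (12) and (14), the sum of $M(x,\cdot)$ over any layer is at most $Ck$.

Let $e=xy$. Let $e'=x'y'$ be another edge of the same matching, with $x,x'$ copies of the same node. Replacing $e,e'$ by $xy',x'y$ gives another lift. Let $\alpha\le1$ be the weight of the cycles through $e$ but not $e'$, and define $\alpha'$ symmetrically. The switch destroys cycles of total weight $Z_e+\alpha'$. It creates cycles of three kinds.

- Cycles with exactly one new edge have total weight at most $M(x,y')+M(y,x')$.
- Cycles with both new edges, completed by paths from $x$ to $y$ and from $x'$ to $y'$, have total weight at most $\alpha\alpha'\le\alpha'$.
- Cycles with both new edges, completed by paths from $x$ to $x'$ and from $y$ to $y'$, have total weight at most $\tau^2M(x,x')M(y,y')\le M(x,x')$.

Since $H$ minimizes $Z$,

$$Z_e\le M(x,y')+M(y,x')+M(x,x').$$

Averaging over the $k^3-1$ choices of $e'$ gives $Z_e\le Ck/(k^3-1)$. ∎

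### B.2 Proof of Theorem 4.1

*Edge correlations in (i).* Let $t(\mu)$ be the largest edge correlation and $v(\mu)$ the largest variance. Every node satisfies

$$
(\Delta+\mu)R_{xx}(\mu)=1+\sum_{y\sim x}R_{xy}(\mu). \tag{15}
$$

At a node of largest variance, this gives

$$
v(\mu)\le\frac1{\Delta(1-t(\mu))+\mu}. \tag{16}
$$

Suppose that $t(\mu)=\tau$, attained on $e=xy$. Rescale the model to unit variances. The weight of $e$ becomes $\sqrt{R_{xx}R_{yy}}\le v(\mu)$. By Lemmas A.1(c) and B.1,

$$\delta_e\le \frac{Z_e}{\tau(1-\tau^2)}\le Ck^{-2}.$$

Lemma A.1(a) and (16) now give

$$
\frac1{\Delta(1-\tau)+\mu_\tau}=\frac\tau{1-\tau^2}\le\frac1{\Delta(1-\tau)+\mu}+Ck^{-2}.
$$

For large $k$, this forces $\mu\le\mu_\tau+Ck^{-2}$.

Hence there is a constant $C_1\ge1$ such that $t(\mu)\ne\tau$ for all $\mu\ge\bar\mu:=C_1k^{-2}$. The function $t$ is continuous and tends to $0$ as $\mu\to\infty$. Therefore $t(\bar\mu)<\tau$, which is the edge bound in (i). By (16), we also have $v(\bar\mu)\le v_*$.

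*Edge correlations in (ii).* Let $\nu_x$ be the spectral measure of $\mathbf L$ at $x$. By the last bound and (13),

$$
\int\frac{\bar\mu\,d\nu_x(\theta)}{(\theta+\bar\mu)(\theta+2\bar\mu)}=R_{xx}(\bar\mu)-R_{xx}(2\bar\mu)\le C\bar\mu.
$$

So every node satisfies

$$
\int(\theta+k^{-2})^{-2}\,d\nu_x(\theta)\le C. \tag{17}
$$

Use the filter $F_k$ with $D=2\Delta$. By (7) and (17), the positive semidefinite matrix $F_k(\mathbf L)$ has diagonal entries at most $Ck^{-4}$. All its entries therefore have absolute value at most $Ck^{-4}$. Each of its columns is supported on at most $4k$ layers. With $\mu=s^{-2}$, (7) and (14) give

$$
\int_{\theta\le k^{-2}}\frac{d\nu_x(\theta)}{\theta+\mu}\le C\sum_zR_{xz}(\mu)F_k(\mathbf L)_{zx}\le Ck^{-4}\cdot k\cdot s .
$$

Since $\mu\le\bar\mu$ and $s\ge k$, a second use of (17) gives

$$
R_{xx}(\mu)-R_{xx}(\bar\mu)\le\int_{\theta\le k^{-2}}\frac{d\nu_x(\theta)}{\theta+\mu}+\bar\mu\int_{\theta>k^{-2}}\frac{d\nu_x(\theta)}{\theta^2}\le\frac{Cs}{k^3}.
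$$

Thus $v(\mu)\le v_*+Cs/k^3\le C$.

Note that $\mu\le s/k^3$ and $\Delta v_*-1=\Delta\rho_cv_*$. By (15),

$$\sum_{y\sim x}R_{xy}(\mu)\le\Delta\rho_cv_*+Cs/k^3.$$

Applying the lower bound (13) to all terms but one shows that $R_{xy}(\mu)\le\rho_cv_*+Cs/k^3$ on every edge. Dividing by $\sqrt{R_{xx}R_{yy}}\ge v_*-C\mu$ proves the edge bound in (ii).

*Distant nodes.* In both cases $g^{-2}\le\mu\le1$, and all variances are at most $C$. Fix $x$ in layer $0$. By (14), some $y$ in layer $g+1$ has correlation at least

$$ck^{-3}\mu^{-1/2}\exp(-2g\sqrt\mu)$$

with $x$. Their distance is at least $g+1$. Substituting $\mu=\bar\mu$ and $\mu=s^{-2}$ finishes the proof. ∎

## C Proof of Main Results

**Upper bound in Theorem 3.1.** Let $(u,v)$ be a $g$-bridge, and apply Lemma A.1(a) to $\boldsymbol\Theta^\star$. If $w_{uv}>0$, then $R_{uv}=T_{uv}$. If $w_{uv}=0$, then $R_{uv}\ge T_{uv}$. In both cases,

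$$
0\le\Theta^\star_{uv}+\frac{T_{uv}}{1-T_{uv}^2}\le\delta_{uv}.
$$

For $g<6$ the bound is trivial, so let $g\ge6$. Delete $u$ and $v$. By Lemma A.1(b), the remaining model has variances at most $1$ and is admissible after rescaling. In it, each former neighbor of $u$ is at distance at least $g-3$ from each former neighbor of $v$. Equation (5) and Theorem 3.2 give

$$\delta_{uv}\le C\Delta^2\bar w^2\,\Phi_c(g-3).$$

Since $g-3\ge g/2$ and $\xi(g-3)\le2\xi(g)$, we have $\Phi_c(g-3)\le4\Phi_{c/4}(g)$. This proves the upper bound.

**Lower bound in Theorem 3.1.** It suffices to find an admissible model on at most $p$ nodes with two nodes $u,v$ such that

$$
\deg u,\ \deg v\le\Delta-1,\qquad\operatorname{dist}(u,v)\ge g-1,\qquad R_{uv}\ge c\,\Phi_C(g). \tag{18}
$$

Indeed, take $\mathbf S=\mathbf R$, which is positive definite and hence a sample covariance matrix. Set $\Lambda_{ij}=0$ on the edges of the model, $\Lambda_{uv}=(R_{uv}-\rho)_+$, and $\Lambda_{ij}=1$ on all other pairs. Assumptions 2.1 and 2.2 hold, and $(u,v)$ is a $g$-bridge with

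$$T_{uv}=\min\{R_{uv},\rho\}\ge c\,\Phi_C(g).$$

The matrix $\mathbf R^{-1}$ satisfies (2), so $\Theta^\star_{uv}=0$.

In turn, (18) follows from any admissible model with nodes $x,y$ such that

$$
\operatorname{dist}(x,y)\ge g+1,\qquad R_{xy}\ge c\,\Phi_C(g). \tag{19}
$$

To see this, note that $\delta_{xy}\ge R_{xy}$ by Lemma A.1(a). By (5), some $u\sim x$ and $v\sim y$ have covariance at least $R_{xy}/(\Delta\bar w)^2$ after $x$ and $y$ are deleted. By Lemma A.1(b), the rescaled remaining model is admissible and satisfies (18).

It remains to choose the parameters. Put $m=p/g$, $\xi=\xi(g)$ and

$$
k_1=\Big\lfloor\min\Big\{g,\ \Big(\frac m{3\Delta}\Big)^{1/3},\ \eta_-^{-1/2}\Big\}\Big\rfloor .
$$

We use $\eta\le\Delta\le C_*$, and we rescale the models of Theorem 4.1 to unit variances. There are three cases.

*Case 1: $k_1<k_0^3$.* One of $g$, $m$ and $\eta_-^{-1}$ is bounded, so $\min\{g,\xi\}\le C$. Take the path on $g$ nodes with $R_{ij}=\rho^{|i-j|}$. Its endpoints have correlation at least $\rho_0^g\ge c\Phi_C(g)$, so they satisfy (18).

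*Case 2: $k_1\ge k_0^3$ and $\eta\le64C_*k_1^{-2}$.* Apply Theorem 4.1(i) with $k=k_1$. The model has at most $p$ nodes, and it is admissible because $k^{-2}\ge\eta_-$. We have $k^{-2}\ge c(g^{-2}+\eta_+)$.

Also $k\ge c\min\{g,\xi\}$. This is clear unless the minimum defining $k_1$ is its middle term. In that case $\eta_+m\le Cm^{1/3}$, so $\xi\le Ck$. Hence $g/k\le C(1+g/\xi)$, and (19) holds.

*Case 3: $k_1\ge k_0^3$ and $\eta>64C_*k_1^{-2}$.* Set

$$
k=\Big\lfloor\min\Big\{\frac m{3\Delta},\ \frac{C_*g}\eta\Big\}^{1/3}\Big\rfloor,\qquad s=\frac{\eta k^3}{C_*}.
$$

Then $k\ge k_0$, $3\Delta gk^3\le p$ and $s\le\min\{g,k^3\}$.

We check that $s\ge k$, that is, $\eta k^2\ge C_*$. If the minimum is its first term, then $k\ge k_1$ and this is immediate. Otherwise $\eta g^2\ge64C_*$ gives

$$\eta k^2\ge\tfrac14C_*^{2/3}(\eta g^2)^{1/3}\ge C_*.$$

Theorem 4.1(ii) therefore applies, and its edge bound is $(1+\eta)/(\Delta-1)=\rho$.

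Finally, $\eta\ge g^{-2}$ gives $s/k^3\ge c(g^{-2}+\eta)$. Likewise $\eta\ge m^{-2/3}$ gives $\xi\le2\eta m$, so

$$s\ge c\min\{\eta m,g\}\ge c\min\{\xi,g\}.$$

Hence $g/s\le C(1+g/\xi)$, and (19) holds. This completes the proof of Theorem 3.1. ∎
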